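# The Value of Adaptive Routing in Distributionally Robust Inventory Routing

Claude

*Autonomous unpublished manuscript*

We study what is lost by fixing routes in advance in the inventory routing model of Cui et al. (2023), which minimizes the Service Violation Index (SVI) under per-period transportation budgets. Demand is described by marginal information, and its dependence is arbitrary. We show that the loss is governed by one statistic of the demand information, the *scale number* $\nu$. Consider the utility $\max\{-1,x\}$ and stationary instances in which each inventory window holds two peak demands and each retailer needs a refill within the horizon. Then $O(\nu)$ vehicles on fixed routes, making order-up-to deliveries, attain an SVI no greater than that of one fully adaptive vehicle. For every marginal ambiguity set, some such instance built from its scaled copies requires $\Omega(\nu)$ vehicles. With information on support, mean and mean absolute deviation, the worst-case fleet is $\Theta(1+\log\Lambda)$, where $\Lambda$ is the ratio of the largest to the smallest peak probability. Adding one constraint on aggregate demand can raise it from a constant to $\Omega(R/\log R)$, where $R$ is the peak-to-mean ratio. We also give matching bounds for time-varying instances, up to a constant widening of the windows, and an algorithm for computing the routes.

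Key words: inventory routing, distributionally robust optimization, adaptivity gap, binary decision rule, resource augmentation

## 1. Introduction

A supplier who manages its retailers' stock can respond to demand in two ways. It can change how much it delivers, and it can change whom it visits. The second response is much harder to organize, because drivers and retailers want their schedules early. It is also much harder to optimize. A basic question about the uncertain inventory routing problem (IRP) is therefore what adaptive visits are worth.

Markov decision models allow adaptive visits, assume a known demand distribution, and are solved by approximating the value function (Adelman 2004, Kleywegt et al. 2004). Robust models typically fix the visits (Solyalı et al. 2012, Bertsimas et al. 2016). Cui et al. (2023) introduced a distributionally robust model that minimizes the SVI with fixed routes and affine deliveries. They argued informally that adaptive quantities leave little for adaptive routes to gain, and they named binary decision rules as an open direction. Jia et al. (2026) also fix the routes, in a cyclic model with support, mean and mean absolute deviation (MAD) information. To our knowledge, no bound relates these distributionally robust plans to the fully adaptive optimum.

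Guarantees from neighboring areas do not supply such a bound. Binary and finitely adaptable decision rules are developed by Bertsimas and Georghiou (2018) and Han et al. (2023). Bertsimas et al. (2011) bound the cost of finitely adaptable solutions through the geometry of the uncertainty set. Adaptivity gaps have been studied for stochastic routing with known distributions (Bansal and Nagarajan 2015, Zhao and Xiao 2026). The approximation algorithms of Bosman and Olver (2020) and Bosman et al. (2022) concern deterministic demand.

We measure the value of adaptivity by the number of vehicles on fixed routes needed to match one adaptive vehicle. This is resource augmentation in the sense of Kalyanasundaram and Pruhs (2000). The number can be small because, under ambiguous dependence, all retailers may surge together, and observing the surge does not enlarge the budget. Adaptivity helps when retailers are threatened by events of very different probabilities, since the supplier can then give priority to the rarest event. The scale number counts how many such probabilities matter.

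Our contributions are the following.

- For regular stationary instances (Definition 2) with marginal ambiguity, a fleet of order $\nu$ is sufficient, without changing the windows or increasing the SVI. This holds for any network and any fixed piecewise linear utility. For the utility $\max\{-1,x\}$, the order is tight for every marginal ambiguity set (Theorem 1).

- For time-varying instances and arbitrary classes of marginal sets, we determine the fleet for that utility within a factor of two, up to a constant stretch of the windows (Theorem 2).

- We show that one correlation constraint of the type used by Cui et al. (2023) can make adaptive routing far more valuable (Theorem 3). Their argument for fixed routes is thus correct up to a constant when $\nu$ is bounded and dependence is unrestricted, but it fails in general.

- For support, mean and MAD information on symmetric metrics, we compute fixed routes in polynomial time that compete with the fully adaptive optimum, at a further logarithmic factor in the fleet (Corollary 2).

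Several ingredients are known. Comonotone sums are extremal for convex criteria (Dhaene et al. 2002), and Ghosal and Wiesemann (2020) use the additivity of worst-case risk over marginal moment sets in vehicle routing. The extremal three-point distribution for MAD information is due to Ben-Tal and Hochman (1972). For a single marginal set, the scale number is a relative of the discretizing sequences of interpolation theory (Brudnyi and Krugljak 1991).

Section 2 presents the model, Section 3 the bounds, and Section 4 the algorithm. Section 5 concludes. Proofs are collected in the Appendix.

Notations: We write $[T]=\{1,\dots,T\}$ and $x^+=\max\{x,0\}$. For a function $X$ of the demands, $\Phi_X(c)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[(X-c)^+]$, where $\mathcal P$ is the ambiguity set.

## 2. Model

### 2.1. Problem statement

There are $N$ retailers and $T$ periods. Retailer $n$ has demand $d_n^t\ge0$ with mean $\mu_n^t$ in period $t$. Inventories start at zero, shortages are backlogged, and vehicles have unlimited capacity. All retailers are visited in period 1.

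In period $t\ge2$, one vehicle can serve any set in a family $\mathcal F^t\ni\emptyset$. We call these sets *tours*. In the IRP they are the sets that fit the transportation budget. Our upper bounds allow arbitrary families. Our lower bounds use only star networks, where a tour is any set of at most a given size.

A *fully adaptive policy* chooses the period-$t$ tour, and nonnegative deliveries to its members, as deterministic measurable functions of the demands before $t$. Let $x_n^t$ be the ending inventory. The requirement window is $[m_n-w_n,m_n+w_n]$, so the violation is $X_n^t-w_n$, where $X_n^t=|x_n^t-m_n|$. The utility-based SVI is $\sum_{n,t}\rho_{w_n}(X_n^t)$, with

$$\rho_w(X)=\inf\Big\{\alpha>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[u\Big(\frac{X-w}{\alpha}\Big)\Big]\le0\Big\},\qquad \inf\emptyset=\infty .$$

**Assumption 1** *The utility $u$ is convex, nondecreasing and piecewise linear, with $u(0)=0$ and $1\in\partial u(0)$. The windows satisfy $m_n\ge0$, $w_n>0$ and $\mu_n^t\le2w_n$.*

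Let $\kappa$ be the number of pieces of $u$ with positive slope. The main utility in the experiments of Cui et al. (2023) is $u_0(x)=\max\{-1,x\}$, for which $\kappa=1$.

A *fixed plan with $\gamma$ vehicles* specifies in advance a union of $\gamma$ tours for each period. For a *stretch* $\lambda\ge1$, we evaluate it by $\sum_{n,t}\rho_{w_n}(X_n^t/\lambda)$. Stretch 1 gives the SVI itself. Stretch $\lambda$ widens the windows by the factor $\lambda$ and divides the resulting SVI by $\lambda$. We compare three optimal values:

- $Z_A$, the SVI over fully adaptive policies with one vehicle;
- $Z_F(\gamma,\lambda)$, over fixed plans with arbitrary adaptive deliveries;
- $Z_{OU}(\gamma,\lambda)$, over fixed plans in which every visit restores the inventory to $m_n$.

Order-up-to (OU) deliveries on fixed routes are affine in past demand. The value of the linear decision rule model therefore lies between $Z_F$ and $Z_{OU}$. We bound $Z_{OU}$ from above and $Z_F$ from below.

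### 2.2. Marginal ambiguity and the scale number

A *marginal set* $\mathcal Q$ is a nonempty set consisting of all distributions on an interval $[\underline d,\overline d]\subset[0,\infty)$ that have a given mean $\mu$ and satisfy constraints $\mathbb E[f(d)]\le b_f$. Here $f$ ranges over any family of continuous convex functions.

**Assumption 2** *The set $\mathcal P$ consists of all joint distributions under which each $d_n^t$ has its distribution in a marginal set $\mathcal Q_n^t$.*

This includes the ambiguity set of Cui et al. (2023) without scenarios or correlation constraints. Both assumptions hold throughout, except that Section 3.4 adds correlation constraints.

For $p\in[0,1]$, define

$$G(p)=\max\{\mathbb E[d\xi]:\ d\text{ has a distribution in }\mathcal Q,\ 0\le\xi\le1,\ \mathbb E[\xi]=p\},$$

and let $h(p)=G(p)/p$ for $p>0$. Thus $h(p)$ is the largest conditional mean of demand on an event of probability $p$. We call $p$ a *level*.

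**Definition 1** *For $\eta>1$ and $q\in(0,1]$, let*

$$I_\eta(\mathcal Q,q)=\{p\in(0,1]:\ G(q)\le\eta G(p),\ h(q)\le\eta h(p)\}.$$

*An $\eta$-net for a class $\mathcal C$ of marginal sets is a set of levels that contains 1 and meets $I_\eta(\mathcal Q,q)$ for all $\mathcal Q\in\mathcal C$ and all $q$. The scale number $\nu(\mathcal C,\eta)$ is the least size of an $\eta$-net. We write $\nu(\mathcal C)=\nu(\mathcal C,2)$.*

Rescaling demand does not change these sets. An instance is *built from* $\mathcal C$ if each $\mathcal Q_n^t$ is a member of $\mathcal C$ scaled by a nonnegative factor. A single marginal set with $\overline d\le R\mu$ has $\nu\le1+\log_2R$.

**Example 1 (Support, mean and MAD)** Impose $\mathbb E|d-\mu|\le\sigma$, where $\sigma>0$ is no greater than the largest MAD that the support and mean allow. Then

$$G(p)=\min\{p\overline d,\ p\mu+\sigma/2,\ \mu-(1-p)\underline d\}.$$

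The extremal distribution puts the *peak probability* $\pi=\sigma/(2(\overline d-\mu))$ on $\overline d$, the probability $\pi'=\sigma/(2(\mu-\underline d))$ on $\underline d$, and the rest on $\mu$. If the peak probabilities in a class differ by a factor of at most $\Lambda$, then $\nu\le2+\log_2\Lambda$.

**Example 2 (Support, mean and variance)** For support $[0,R]$ with $R\ge2$, mean 1 and variance at most 1, we have $\nu=\Theta(\log R)$.

## 3. The value of adaptive routing

### 3.1. Fixed routes from stress paths

The *stress path of level $p$* sets $d_n^t=h_n^t(p)$ for all $n$ and $t$. Level 1 gives the mean path. We turn an adaptive policy into a fixed plan by recording its tours on a few stress paths.

**Proposition 1** *Take a fully adaptive policy with finite SVI and deviations $X_n^t$, and a finite $\eta$-net $L$ for the marginal sets. For each $p\in L$, let one vehicle drive the tours that the policy chooses on the stress path of level $p$. With OU deliveries, the deviations $Y_n^t$ of this plan satisfy*

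$$\rho_{w_n}\Big(\frac{Y_n^t}{4(\kappa+1)\eta}\Big)\le\rho_{w_n}(X_n^t)\qquad\forall n\in[N],\ t\in[T].$$

### 3.2. Stationary instances

**Definition 2** *An instance is regular stationary if $\mathcal Q_n^t$ and $\mathcal F^t$ do not depend on $t$, and $2\overline d_n\le2w_n<(T-1)\mu_n$ for every $n$.*

The inequalities say that a window holds two peak demands, and that mean demand forces at least one refill. For these instances, extra vehicles can replace the stretch entirely.

**Theorem 1** *Let $\gamma\ge1$ be an integer and let $\lambda\ge1$.*

*(a) Every regular stationary instance built from $\mathcal C$ satisfies*

$$Z_{OU}(\gamma,\lambda)\le Z_A\qquad\text{whenever}\qquad\gamma\lambda\ge1024(\kappa+1)\,\nu(\mathcal C).$$

*(b) Let $u=u_0$ and let $\mathcal Q$ be any marginal set. If $\gamma\lambda\le\nu(\{\mathcal Q\})/3200$, then some regular stationary instance built from $\{\mathcal Q\}$ satisfies $Z_F(\gamma,\lambda)>Z_A$.*

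For a common demand shape and $u=u_0$, the worst-case price of fixed routes is therefore $\Theta(\nu)$. It can be paid in vehicles, in stretch, or in any mix of the two. It does not depend on $N$ or $T$.

Define the *fleet ratio* of a family of instances as the least $\gamma$ for which $Z_F(\gamma,1)\le Z_A$ throughout the family.

**Corollary 1** *Let $u=u_0$. The regular stationary instances with support, mean and MAD information, and with peak probabilities within a factor $\Lambda$ of one another, have fleet ratio $\Theta(1+\log\Lambda)$.*

The choice of dispersion measure thus matters. For retailers with a common shape, the fleet ratio is bounded under MAD information. Under the variance information of Example 2, it is $\Theta(\log R)$.

### 3.3. Time-varying instances

When budgets or demand statistics vary, tours cannot be moved between periods. The scale number still describes the required fleet, now for every class of marginal sets.

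**Theorem 2** *Let $\mathcal C$ be any class of marginal sets.*

*(a) If $\gamma\ge\nu(\mathcal C,\eta)$, every instance built from $\mathcal C$ satisfies $Z_{OU}(\gamma,4(\kappa+1)\eta)\le Z_A$.*

*(b) If $u=u_0$ and $2\gamma<\nu(\mathcal C,25\lambda)$, some instance built from $\mathcal C$ satisfies $Z_F(\gamma,\lambda)>Z_A$.*

### 3.4. Information about dependence

Cui et al. (2023) also allow upper bounds on $\mathbb E\big|\sum_{n\in\mathcal N}(d_n^t-\mu_n^t)/\sigma_n^t\big|$ for groups $\mathcal N$ of retailers. Such bounds make simultaneous surges unlikely.

**Theorem 3** *Consider the marginal sets of Example 1 together with such group constraints, and suppose that $\overline d_n^t\le R\mu_n^t$ for all $n$ and $t$.*

*(a) If $Z_A<\infty$, then $Z_{OU}(1,4R)=0$.*

*(b) Let $u=u_0$, let $R\ge2$ be an integer, and let $\gamma\lambda\le R/(56+16\ln R)$. Then $Z_F(\gamma,\lambda)>Z_A$ for some regular stationary instance with identical retailers and the single group $[N]$. Its group constraint is satisfied whenever the retailers' demands are independent.*

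Without the group constraint, the instances in (b) have $\nu\le2$, and a constant fleet suffices. Information about dependence can therefore raise the value of adaptive routing by a factor almost linear in $R$.

### 3.5. Relationship with the maximum-level policy

Exact comparisons hold in a one-sided variant. Suppose that inventory after delivery may not exceed $U_n\ge0$, and that the window has only the lower limit $U_n-w_n$. The deviation is then $U_n-x_n^t$, and OU deliveries fill to $U_n$.

**Proposition 2** *In this variant, fix any fully adaptive policy.*

*(a) For each $p\in(0,1]$, some fixed OU plan with one vehicle has a worst-case conditional value at risk $\inf_c\{c+\Phi(c)/p\}$ of its deviation no greater than the policy's, at every $(n,t)$.*

*(b) If all marginal sets are as in Example 1 with common $\pi$ and $\pi'$, some fixed OU plan with three vehicles has an SVI no greater than the policy's, for all utilities simultaneously.*

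## 4. Algorithm

Proposition 1 starts from an adaptive policy, but none is needed to compute a good plan. Under OU deliveries, a retailer last visited in period $s$ contributes

$$a_n(s,t)=\rho_{w_n}\Big(\sum_{r=s}^td_n^r/\lambda\Big)$$

in period $t$. For $2\le s\le t$, create an *item* $(n,s,t)$ of weight $a_n(s-1,t)-a_n(s,t)$. The weight is infinite if $a_n(s-1,t)$ is infinite. The item is covered if $n$ is visited in one of the periods $s,\dots,t$. The objective equals $\sum_{n,t}a_n(t,t)$ plus the uncovered weight.

Suppose that we can find a tour of maximum total retailer reward within a factor $\beta$. This is the orienteering problem, for which a constant $\beta$ is achievable in polynomial time on symmetric metrics (Chekuri et al. 2012).

**Algorithm 1: Construction of a fixed plan**

Input: $\gamma$, $\lambda$ and $\epsilon\in(0,1]$. Let $K=NT^2$. Carry out Steps 1–3 for $\omega=0$ and for each finite item weight $\omega$.

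1. If $\omega>0$, cap all weights at $3K\omega$. If $\omega=0$, replace all positive weights by 1. Start with no tours.
2. For $t=2,\dots,T$, add a tour in period $t$ that maximizes the newly covered weight within the factor $\beta$.
3. Repeat Step 2 until it has run $\lceil(\beta\gamma+1)\ln(3K^2/\epsilon)\rceil$ times.

Output: the best plan found, evaluated with the original weights.

**Proposition 3** *Algorithm 1 returns a plan with $O(\beta\gamma\log(2NT/\epsilon))$ vehicles and objective at most $(1+\epsilon)Z_{OU}(\gamma,\lambda)$. For the marginal sets of Example 1, its weights are computable in polynomial time.*

Combining this with Example 1 and Theorems 1(a) and 2(a) gives the following guarantee.

**Corollary 2** *Fix $u$. For the marginal sets of Example 1 and symmetric metric costs, one can compute in polynomial time a fixed OU plan with $O((1+\log\Lambda)\log(2NT/\epsilon))$ vehicles and objective at most $(1+\epsilon)Z_A$. The stretch is 1 for regular stationary instances and $8(\kappa+1)$ in general.*

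## 5. Conclusions

Under marginal ambiguity, the worth of adaptive routing is set by the number of probability scales in the demand information. Constraints on dependence can increase it substantially.

The constants in Theorem 1 are large and have not been optimized, so the theorem identifies the order of the fleet rather than a fleet size for practice. The upper bounds do not cover scenario trees, randomized policies or capacitated vehicles. These cases, and sharp constants, remain open.

## Appendix

### Preliminary lemmas

**Lemma 1** *For any ambiguity set and nonnegative $X$ and $Y$, the following hold.*

*(a) $\rho_w$ is monotone and convex, and $\rho_w(X)=0$ if $X\le w$.*

*(b) If $\rho_w(X)<\infty$, then $\mathbb E_{\mathbb P}[X]\le w$ for all $\mathbb P\in\mathcal P$.*

*(c) If $\Phi_Y(c)\le\Phi_X(c)$ for all $c\ge0$, then $\rho_w(Y/\kappa)\le\rho_w(X)$.*

*(d) If $u=u_0$, then $\rho_w(X)\ge\Phi_X(w)$, and $\rho_w(X)\le\Phi_X(c)$ whenever $c+\Phi_X(c)<w$.*

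*Proof.* Part (a) follows from the monotonicity of $u$ and the joint convexity of $\alpha u((x-w)/\alpha)$. Part (b) follows from $u(x)\ge x$.

For (c), let $\alpha$ be feasible for $X$. On $[0,\infty)$, the function $g(x)=u((x-w)/\alpha)-u(-w/\alpha)$ is a sum of at most $\kappa$ terms $g_k(x)=b_k(x-c_k)^+$ with $b_k,c_k\ge0$. Each satisfies $\sup\mathbb E[g_k(Y)]\le\sup\mathbb E[g_k(X)]\le\sup\mathbb E[g(X)]$. Since $g(Y/\kappa)\le g(Y)/\kappa$, the value $\alpha$ is feasible for $Y/\kappa$.

For (d), a value $\alpha>0$ is feasible exactly when $\Phi_X(w-\alpha)\le\alpha$. This requires $\alpha\ge\Phi_X(w)$, and it holds whenever $\Phi_X(c)\le\alpha\le w-c$. Q.E.D.

**Lemma 2** *(a) $G$ is continuous, concave and nondecreasing, with $G(0)=0$ and $G(1)=\mu$. Hence $h$ is nonincreasing, and $G$ is subadditive when extended by $\mu$ beyond 1.*

*(b) $\mathbb E_{\mathbb P}[d_n^t\mathbf 1_A]\le G_n^t(\mathbb P(A))$ for every event $A$ and every $\mathbb P\in\mathcal P$.*

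*(c) Any path $z$ with $z_n^t\in\{\mu_n^t,h_n^t(p)\}$ for all $n,t$ has probability at least $p$ under some $\mathbb P\in\mathcal P$.*

*Proof.* The maximum defining $G$ is attained by weak compactness. Mixing joint distributions of $(d,\xi)$ gives concavity, and increasing $\xi$ gives monotonicity. Together with $G(p)\le p\overline d$, these give continuity. Part (b) is immediate from the definition.

For (c), the point mass at $\mu$ belongs to $\mathcal Q$ by Jensen's inequality, which settles $p=1$. For $p<1$, take an optimal pair $(d,\xi)$ and apply Jensen's inequality with the weights $\xi/p$ and $(1-\xi)/(1-p)$. It shows that $\mathcal Q$ contains the distribution with mass $p$ on $h(p)$ and mass $1-p$ on $(\mu-G(p))/(1-p)$. Drive all coordinates with $z_n^t\ne\mu_n^t$ by one common coin, and hold the others at their means. Q.E.D.

By part (a), $I_\eta(\mathcal Q,q)$ is an interval containing $q$ and $q/\eta$. It is compact if $\mu>0$, and it equals $(0,1]$ if $\mu=0$.

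**Lemma 3** *Let $z$ be as in Lemma 2(c), with $z_n^r=h_n^r(p)$ for $s\le r\le t$. Suppose that a policy, with fixed or adaptive routes, does not visit $n$ in periods $s+1,\dots,t$ on $z$. Put $\Delta(p)=\sum_{r=s}^t(h_n^r(p)-\mu_n^r)$. Then*

$$\Phi_{X_n^t}(c)\ge p\,(\Delta(p)/2-c)^+\qquad\forall c .$$

*Proof.* Obtain $z'$ from $z$ by replacing retailer $n$'s demands in periods $s,\dots,t$ by their means. The inventory after the period-$s$ delivery is the same on both paths. Later deliveries up to $t$ are zero on $z$ and nonnegative on $z'$. Hence $x_n^t(z')-x_n^t(z)\ge\Delta(p)$, and $X_n^t\ge\Delta(p)/2$ on one of the two paths. Apply Lemma 2(c) to that path. Q.E.D.

**Lemma 4** *If $1\le J<\nu(\mathcal C,\eta)$, there are $J$ pairwise disjoint intervals $I_\eta(\mathcal Q_i,p_i)$ with $\mathcal Q_i\in\mathcal C$, none containing 1. Each satisfies $h_i(p_i)>\eta\mu_i$.*

*Proof.* Suppose that there are not. The greedy algorithm for piercing intervals then meets any finite family of the intervals that avoid 1 with $J-1$ points. These intervals are compact, so compactness of $[0,1]^{J-1}$ gives $J-1$ points meeting all of them. Adding the level 1 yields a net of size at most $J$, a contradiction. The last claim holds because $G_i(p_i)\le G_i(1)$, so the level 1 must fail the condition on $h$. Q.E.D.

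### Proof of the claims in Section 2.2

For a single marginal set with $\mu>0$, and each integer $k\ge0$ such that $h$ takes the value $2^k\mu$, let $p_k$ be the largest level with that value. Then $p_0=1$. If $2^k\mu\le h(q)<2^{k+1}\mu$, then $p_k\ge q$ and $p_k\in I_2(\mathcal Q,q)$. Hence $\nu\le1+\log_2R$.

In Example 1, each of the three terms bounds $\mathbb E[d\xi]$, the second because $\mathbb E(d-\mu)^+\le\sigma/2$. The three-point distribution attains their minimum. Take the levels 1 and $2^{-k}\pi_{\max}$ for $0\le k\le\log_2\Lambda$. For each marginal set, one of these levels satisfies $\pi\le p<2\pi$. Then $G(p)\ge\pi\overline d\ge\sigma/2$ and $h(p)\ge\overline d/2$. There are three cases.

- If $q\le p$, then $h(q)\le2h(p)$, so $p\in I_2(\mathcal Q,q)$.
- If $q>p$ and $q\mu\le\sigma/2$, then $G(q)\le\sigma\le2G(p)$, so again $p\in I_2(\mathcal Q,q)$.
- If $q\mu>\sigma/2$, then $h(q)\le2\mu$, so $1\in I_2(\mathcal Q,q)$.

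In Example 2, the Cauchy–Schwarz inequality gives $G(p)\le\sqrt{2p}$. For $R^{-2}\le q<1$, the two-point distribution with mean 1 and mass $q$ on $q^{-1/2}$ is feasible, so $G(q)\ge\sqrt q$. Therefore $I_2(\mathcal Q,q)\subseteq[q/8,8q]$, and a net needs $\Omega(\log R)$ levels. Q.E.D.

### Proof of Proposition 1

Fix $n$ and $t$, and drop the index $n$. Let $s$ be the plan's last visit up to $t$. Then $Y=\sum_{r=s}^td^r$. On none of the chosen stress paths does the policy visit the retailer in periods $s+1,\dots,t$.

The point mass at the mean path belongs to $\mathcal P$. By Lemma 1(b), the policy's inventory stays in the window on that path. Thus $\sum_{r=s+1}^t\mu^r=x^s-x^t\le2w$, and Assumption 1 gives

$$M:=\sum_{r=s}^t\mu^r\le4w. \tag{1}$$

For $q\in(0,1]$, let $p^+$ be the least level of $L$ with $p^+\ge q$, and let $p^-$ be the greatest level of $L$ below $q$. If $p^-$ does not exist, omit the terms containing it. Each interval $I_\eta(\mathcal Q^r,q)$ contains $q$ and meets $L$, so it contains $p^+$ or $p^-$. In the first case $h^r(q)\le\eta h^r(p^+)$. In the second, $h^r(q)\le\eta(p^-/q)h^r(p^-)$. Separating the means and summing gives

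$$\sum_{r=s}^th^r(q)\le\eta\Big(M+\Delta(p^+)+\frac{p^-}{q}\Delta(p^-)\Big). \tag{2}$$

Put $Y'=(Y-\eta M)^+/(4\eta)$. Take $c\ge0$ and $\mathbb P\in\mathcal P$ with $q=\mathbb P(Y'>c)>0$. By Lemma 2(b) and (2),

$$\mathbb E_{\mathbb P}(Y'-c)^+\le\frac q2\Big(\frac{\Delta(p^+)}2-c\Big)+\frac12\Big(\frac{p^-\Delta(p^-)}2-qc\Big)\le\Phi_X(c).$$

The last step uses $p^-<q\le p^+$ and Lemma 3. Lemma 1(c) now gives $\rho_w(Y'/\kappa)\le\rho_w(X)$. Finally, (1) implies

$$\frac{Y}{4(\kappa+1)\eta}\le\frac1{\kappa+1}\,w+\frac{\kappa}{\kappa+1}\cdot\frac{Y'}\kappa ,$$

and Lemma 1(a) completes the proof. Q.E.D.

### Proof of Theorem 1(a)

Take an adaptive policy with finite SVI. Apply Proposition 1 with a 2-net of size $\nu$, and call the result the *base plan*. Put $C=8(\kappa+1)$, so that $\gamma\lambda\ge128C\nu$. The *age* of a retailer in period $t$ is $t-s+1$, where $s$ is its last visit.

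Fix a retailer and define $\varphi(x)=\rho_w(xd^1)$ for $x\ge0$. This function is convex and nondecreasing. It vanishes on $[0,1]$ because $\overline d\le w$. For convex $f$ we have $f(d^1+\dots+d^j)\le\frac1j\sum_{r\le j}f(jd^r)$, with equality when the demands coincide. An OU plan therefore pays exactly $\varphi(j/\lambda)$ at age $j$. If $k_t$ is the age in the base plan, Proposition 1 reads

$$\varphi(k_t/C)\le\rho_w(X^t). \tag{3}$$

Write the tours of the base plan in a cyclic list of length $\nu T$, period by period, with $\nu$ empty tours for period 1. The new plan starts at a uniformly random position and dispatches the next $\gamma$ tours in each period. It also visits all retailers in period 1.

The retailer occurs in the list, since its inventory stays in the window on the mean path and $(T-1)\mu>2w$. Mark one tour containing it in each period of the list in which it occurs. The marks cut the list into gaps, each starting at a mark. If consecutive marks are $a$ periods apart cyclically, their gap has $g\le2\nu a$ positions. If there is only one mark, then $a=T$.

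In each period, the last tour dispatched is uniform on the list. If it lies in a gap with $g$ positions, the age is at most $\lceil g/\gamma\rceil$. This is either 1, at no cost, or at most $2g/\gamma$. The retailer's expected total cost is therefore at most

$$\sum_{\text{gaps}}\frac g\nu\,\varphi\Big(\frac{2g}{\gamma\lambda}\Big)\le\sum_{\text{gaps}}2a\,\varphi\Big(\frac a{32C}\Big)\le\sum_{\text{gaps}}\frac a4\,\varphi\Big(\frac a{4C}\Big). \tag{4}$$

Assign to each gap the $a$ periods from its mark up to the period before the next mark. Their ages in the base plan form one run $1,2,\dots$, or two such runs if period 1 is among them. Some run has length at least $a/2$, so at least $a/4$ of these periods have $k_t\ge a/4$. By (3), the right side of (4) is at most $\sum_t\rho_w(X^t)$.

Summing over retailers shows that some starting position has an objective no greater than the policy's SVI. Q.E.D.

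### Proof of Theorem 1(b) and Corollary 1

A *ladder* is a sequence $(\mathcal Q_i,p_i)_{i\in[J]}$ with $p_1>\dots>p_J$ and $0<\mu_i\le h_i(p_i)/2$, such that

$$G_i(p_j)\le8^{i-j}G_i(p_i),\qquad h_j(p_i)\le8^{i-j}h_j(p_j)\qquad\forall i\le j. \tag{5}$$

We show that a ladder with $J>1056\gamma\lambda$ yields a regular stationary instance with $Z_F(\gamma,\lambda)>Z_A$.

*The instance.* Scale $\mathcal Q_i$ so that $G_i(p_i)=1$, and put $\theta_i=h_i(p_i)=1/p_i\ge1$. There are $b$ retailers of each type $i$, so $N=bJ$. Set $m_i=w_i=72b\theta_i$. A tour serves at most one retailer. Choose $b$, and then $T\ge2N$, large enough that Definition 2 holds.

*The adaptive policy.* Deliveries are OU. For each $r\ge1$, divide time into consecutive *$r$-blocks* of length $b4^r$. Call period $t$ an *$r$-slot* if $t/2^{r-1}$ is an odd integer. Every period is a slot for exactly one $r$, and a complete $r$-block contains $b2^r$ of the $r$-slots.

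A retailer of type $j$ is *flagged* in an $r$-block if its demand in the block exceeds $2^{3-r}b\theta_j$. The $r$-slots of the next $r$-block serve the flagged retailers once each, in decreasing order of type. A flagged retailer outside the first $b2^r$ in this order is *bumped*.

*The cost of being bumped.* For $j\ge r$, a retailer of type $j$ is flagged in a given $r$-block with probability less than $p_{j-r+1}$. Otherwise, Lemma 2 and (5) would bound its mean block demand, conditional on the flag, by $b4^r8^{1-r}\theta_j=2^{3-r}b\theta_j$. This contradicts the definition of a flag.

If a retailer of type $i$ is bumped, at least $b2^r$ retailers of types $i$ or higher are flagged. At least $b$ of them have type $j\ge i+2^r-1$. By Markov's inequality and $2^r-r\ge r$, the probability of being bumped is at most $\sum_{l\ge i+r}p_l$. Let $d(B)$ be the retailer's demand in the block $B$. Lemma 2 and (5) give, for every $\mathbb P\in\mathcal P$,

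$$\mathbb E_{\mathbb P}[d(B)\mathbf 1_{\text{bumped in }B}]\le b4^r\sum_{l\ge i+r}G_i(p_l)\le\tfrac87\,b\,2^{-r}. \tag{6}$$

*The SVI of the policy.* Fix $t$ and a retailer of type $i$. Let $e_r$ be the largest multiple of $b4^r$ not exceeding $(t-b4^r)^+$. The sequence $e_r$ is nonincreasing, is eventually zero, and satisfies $e_r>t-2b4^r$. Hence $(e_1,t]$ has fewer than $8b$ periods. Each interval $(e_{r+1},e_r]$ consists of at most six $r$-blocks, and each of these is followed by a complete $r$-block that ends by period $t$.

The deviation $X$ is the demand since the last visit. A block in this decomposition contributes nothing to $X$ if the retailer is flagged and not bumped. Blocks without a flag contribute at most $6\sum_r2^{3-r}b\theta_i=48b\theta_i$ in total. Therefore

$$(X-56b\theta_i)^+\le\sum_{e_1<s\le t}(d^s-\theta_i)^++\sum_Bd(B)\mathbf 1_{\text{bumped in }B}.$$

By Lemma 2, the event $d^s>\theta_i$ has probability less than $p_i$, so $\mathbb E(d^s-\theta_i)^+\le G_i(p_i)=1$. With (6), we obtain $\Phi_X(56b\theta_i)\le8b+48b/7<15b$. Lemma 1(d) gives $\rho_{w_i}(X)\le15b$, and thus $Z_A\le15bNT$.

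*Fixed plans.* In any period $t>N$, the last $\lfloor N/(2\gamma)\rfloor$ periods contain visits to at most $N/2$ retailers. At least $N/2$ retailers therefore have age above $N/(2\gamma)$. For such a retailer of type $i$, we have $\Delta(p_i)\ge N\theta_i/(4\gamma)$. Lemmas 1(d) and 3 give

$$\rho_{w_i}(X/\lambda)\ge p_i\Big(\frac{N\theta_i}{8\gamma\lambda}-72b\theta_i\Big)=b\Big(\frac J{8\gamma\lambda}-72\Big)>60b.$$

This applies to at least $NT/4$ pairs $(n,t)$, so $Z_F(\gamma,\lambda)>15bNT\ge Z_A$.

*Existence of ladders.* For Theorem 1(b), Lemma 4 gives $\nu-1$ disjoint intervals $I_2(\mathcal Q,q_k)$ with $q_1>q_2>\cdots$ and $h(q_k)>2\mu$. Disjointness implies $G(q_{k+1})<G(q_k)/2$ and $h(q_k)<h(q_{k+1})/2$. Keeping every third level gives a ladder with $J\ge(\nu-1)/3>1056\gamma\lambda$.

For Corollary 1, let $\mathcal Q_j$ have support $[0,1]$, mean $p_j=8^{-j}$ and the largest possible MAD. Then $G_j(p)=\min\{p,p_j\}$ and $\pi_j=p_j$. The first $1+\lfloor\log_8\Lambda\rfloor$ of these sets form a ladder, which proves the lower bound. The upper bound follows from Theorem 1(a) and Example 1. Q.E.D.

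### Proof of Theorem 2

Part (a) follows by summing the inequalities of Proposition 1.

For (b), put $\eta=25\lambda$ and $J=2\gamma$. Take intervals $I_\eta(\mathcal Q_i,p_i)=[l_i,r_i]$ from Lemma 4, in decreasing order. Since $r_{i+1}<l_i\le p_i/\eta\le r_i/2$, we have $\sum_{j>i}r_j\le2r_{i+1}$. Scale so that $G_i(p_i)=1$, and put $\theta_i=1/p_i$. Then $\mu_i<\theta_i/\eta$. For $i<J$ we also have $G_i(r_{i+1})<1/\eta$, because $r_{i+1}$ lies to the left of the $i$th interval.

There is one retailer of each type. Its marginal set is $\mathcal Q_i$ in period 1, and its demand is zero afterwards. Set $m_i=w_i=2\theta_i/\eta$. A tour can serve one retailer in period 2 and none later.

The adaptive policy makes OU deliveries. In period 2 it visits the highest-indexed retailer with $d_i^1>\theta_i/\eta$, if there is one. If this event has probability $q>0$ for retailer $j$, then $h_j(q)>\theta_j/\eta$, and so $q\le r_j$. For $t\ge2$, the deviation of retailer $i$ exceeds $\theta_i/\eta$ only if some $j>i$ has crossed its threshold. Hence

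$$\Phi_{X_i^t}(\theta_i/\eta)\le G_i\Big(\sum_{j>i}r_j\Big)\le\min\{\mu_i,2/\eta\}.$$

By Lemma 1(d), the policy pays at most $2J/\eta$ in each period $t\ge2$, and at most $\sum_i\mu_i$ in period 1.

A fixed plan leaves at least $J/2$ retailers unvisited after period 1. For each of them $\Delta(p_i)\ge\theta_i/2$. By Lemmas 1(d) and 3, each pays at least $1/(4\lambda)-2/\eta=17/(4\eta)$ per period. The total per period is at least $17J/(8\eta)>2J/\eta$. Taking $T$ large proves the claim. Q.E.D.

### Proof of Theorem 3

For (a), the point mass at the mean path satisfies every group constraint. Fix the tours that a policy with finite SVI uses on that path. Inequality (1) still holds, so $Y\le RM\le4Rw$, and Lemma 1(a) applies.

For (b), take $N=kR$ retailers with support $[0,R]$, mean 1 and the largest possible MAD. A tour serves at most $k$ retailers. In each period, impose

$$\mathbb E\Big|\sum_n(d_n^t-1)\Big|\le\sqrt{NR}.$$

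Each variance is below $R$, so independent demands satisfy this constraint. Set $m=w=R(6+2\ln R)$ and fix $T>2w+1$.

The adaptive policy refills the $k$ retailers with the largest deviations up to $m$. With probability at least $1-T\sqrt{R/N}$, total demand is at most $2N$ in every period. On this event we use the cup-emptying argument of Dietz and Sleator (1987). Put $A_j=2R(1+\sum_{i=j+1}^R1/i)$ for $0\le j\le R$. We claim that, after each period's deliveries, the $jk$ largest deviations have mean at most $A_j$ for all $j\in[R]$.

The claim holds in period 1. One period of demand raises the $j$th mean to at most $A_j+2R/j=A_{j-1}$. For $j<R$, the next deliveries leave the retailers ranked $k+1,\dots,(j+1)k$ on top. Their mean is at most that of the top $(j+1)k$, hence at most $A_j$. For $j=R$, the mean falls to at most $(1-1/R)(2R+2)\le A_R$. This proves the claim.

Every deviation remaining after deliveries is at most the mean of the $k$ removed, hence at most $A_0$. Thus $X_n^t\le A_0+R\le w-R$ on the event. In all cases $X_n^t\le TR$. For large $k$, Lemma 1(d) gives $\rho_w(X_n^t)\le T^2R\sqrt{R/N}<1/4$, so $Z_A<NT/4$.

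Under a fixed plan, at least half the retailers have age above $R/(2\gamma)$ in each period $t>R$. For such a retailer, apply Lemma 3 with $p=1/R$ and $h(p)=R$, holding all other retailers at their means. The distributions used satisfy the group constraint, since $\mathbb E|d-1|\le2$. We obtain

$$\rho_w(X/\lambda)\ge\frac1R\Big(\frac{R^2}{8\gamma\lambda}-w\Big)\ge1 .$$

Since $T\ge2R$, it follows that $Z_F(\gamma,\lambda)\ge NT/4$. Q.E.D.

### Proof of Proposition 2

Suppose that a fixed plan contains all the tours that the policy uses on a path $z$. If the plan's last visit to a retailer is in period $s$, its deviation is $Y=\sum_{r=s}^td^r$. The policy's deviation satisfies $X\ge Y$ on $z$, because its inventory after the period-$s$ delivery is at most $U$. With $S=\sum_{r=s}^tG^r$, Lemma 2(b) gives

$$\Phi_Y(c)\le\max_{q\in[0,1]}\{S(q)-qc\}. \tag{7}$$

For (a), use the stress path of level $p$. Choosing $c$ to be a supergradient of $S$ at $p$ gives $c+\Phi_Y(c)/p\le S(p)/p$. For every $c$, Lemma 2(c) gives $c+\Phi_X(c)/p\ge c+(S(p)/p-c)^+\ge S(p)/p$.

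For (b), use the three paths on which all demands equal their upper bounds, their means and their lower bounds. Let $\mathbb P^*\in\mathcal P$ give them the probabilities $\pi$, $1-\pi-\pi'$ and $\pi'$. The right side of (7) equals $\mathbb E_{\mathbb P^*}(Y-c)^+$. Hence $\mathbb P^*$ maximizes $\mathbb E[f(Y)]$ for every nondecreasing convex $f$. The claim follows from $\mathbb E_{\mathbb P^*}[f(Y)]\le\mathbb E_{\mathbb P^*}[f(X)]$. Q.E.D.

### Proof of Proposition 3

We may assume that $Z_{OU}(\gamma,\lambda)$ is finite. Let $W^*$ be the uncovered weight of an optimal plan. Consider the run in which $\omega$ is that plan's largest uncovered weight, or zero if there is none. Then $\omega\le W^*\le K\omega$, and Step 1 does not change $W^*$.

We follow the greedy analysis of Fisher et al. (1978). Let $W$ and $W'$ be the uncovered weights before and after one pass of Step 2. Among the items still uncovered after the pass, each optimal tour in period $t$ covers at most $\beta$ times the weight that the pass gained in period $t$. Hence $W'-W^*\le\beta\gamma(W-W')$, that is,

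$$W'-W^*\le\frac{\beta\gamma}{\beta\gamma+1}(W-W^*).$$

If $\omega>0$, the initial weight is at most $3K^2\omega$, so the final weight is at most $W^*+\epsilon\omega\le(1+\epsilon)W^*$. This is below the cap, so no capped item remains uncovered. If $\omega=0$, the final weight is an integer below 1, hence zero. Each pass adds one vehicle.

For Example 1, the comonotone sum of the three-point distributions attains the bound (7) for every $c$, so it is the worst case in $a_n(s,t)$. It has at most $2T+1$ atoms. The function $\alpha\,\mathbb E[u((Y/\lambda-w)/\alpha)]$ is then piecewise linear in $\alpha$ with polynomially many pieces, and $a_n(s,t)$ is found by scanning them. Q.E.D.
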